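\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,times,natbib}

\newcommand{\fac}[1][k]{a^{(#1)}}
\newcommand{\mav}{\bar{a}}
\newcommand{\ma}[1][k]{\bar{a}^{(#1)}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A short proof of the multigrid decomposition\\ for crossed random effects models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Papaspiliopoulos, Roberts and Zanella showed that, in crossed random effects models with balanced levels, the Gibbs sampler and its collapsed version each split into two independent Markov chains, and they deduced explicit rates of convergence. We give a short proof of these results under the same hypotheses. An update is a shrunken conditional expectation over the design plus white noise, so the decomposition reduces to the tower property and the independence of the mean and residuals of a Gaussian sample. The rates are read off the same formula with the noise removed. The formula also shows that the mixing time those authors conjectured for the Gibbs sampler can be exceeded when there are five or more factors.
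\end{abstract}

\section{Introduction}

A crossed random effects model explains a response as a sum of contributions from $K$ categorical factors. If factor $k$ has $I_k$ levels and the cell $i=(i_1,\ldots,i_K)$ holds $n_i$ observations with average $y_i$, then, independently over the non-empty cells,
\begin{equation}\label{eq:model}
y_i\sim N\left\{\fac[0]+\fac[1]_{i_1}+\dots+\fac[K]_{i_K},\,(n_i\tau_0)^{-1}\right\}.
\end{equation}
The intercept $\fac[0]$ has a flat prior, the effects $\fac_j$ for $k\geq1$ have independent $N(0,1/\tau_k)$ priors, and the precisions $\tau_0,\ldots,\tau_K>0$ are known. Let $N=\sum_i n_i$. The design has \emph{balanced levels} if, for each $k$, every level of factor $k$ is observed $N/I_k$ times. It has \emph{balanced cells} if all the $n_i$ are equal.

\citet{GO} observed that Gibbs sampling for such models slows down as the data grow. \citet{PRZ}, henceforth PRZ, explained this through a multigrid decomposition: with balanced levels, the factor averages and the deviations from them evolve as independent Markov chains. This is their main theorem, and from it they derived three theorems on the rates of the Gibbs sampler and of a collapsed sampler. We prove all four, numbered as in their preprint of March 2018.

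The proof in PRZ first factorises the posterior distribution and then carries the factorisation over to each sampler, appealing both times to the equivalence of local and global Markov properties. Their rates require in addition a lemma on transformed chains, a lemma based on the spectra of tensor products, a lemma on singular autoregressions, a reduction to a marginal chain, and an inductive computation of an autoregression matrix. Related decompositions are developed by \citet{ZR}. The simplest account that we know is that of \citet{YL}, who obtain the posterior factorisation from an orthogonal change of coordinates; it treats samplers with two blocks, which for \eqref{eq:model} is the case $K=1$. \citet{PSZ} build on the results of PRZ to analyse a further sampler, and \citet{GZ} treat unbalanced random designs by random matrix methods.

We work with the simulated path instead of the posterior distribution. We write an update as a single formula, \eqref{eq:update} below, and take its average. That proves the decomposition for both samplers at once. The rates come from following one noiseless sweep, and none of the auxiliary results just listed is needed. The only general tool shared with PRZ is the standard expression for the rate of a Gaussian autoregression. It plays no part in the decomposition, and we prove it in the Appendix.

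The ingredients are classical. Reading the Gibbs sampler for an additive model as backfitting plus noise is due to \citet{HT}, and backfitting with conditional expectation operators goes back to \citet{BF} and \citet{BHT}. \citet{GHO} use shrunken within-level means, and their centred versions, to compute generalised least squares estimates in crossed models. Our contribution is to show that this point of view reduces the theorems of PRZ to a few lines each.

\section{Decomposition of the factors}

\subsection{Notation}

Give the set of non-empty cells the probability distribution $\nu(i)=n_i/N$. We regard $y$ as a function on this set, and $\fac$ as the function $i\mapsto\fac_{i_k}$. The intercept is a factor with one level, so $I_0=1$ and $i_0\equiv1$. Sums over $l$ run from $0$ to $K$, apart from the indices shown as excluded. Define
\[
E_kf=\mathbb{E}_\nu(f\mid i_k)\quad(k=0,\ldots,K),\qquad \delta f=f-E_0f .
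\]
Thus $E_k$ takes weighted means within the levels of factor $k$, and $E_0$ takes the overall weighted mean. We put $\tilde y=E_0y$ and
\[
r_0=1,\qquad r_k=\frac{N\tau_0}{N\tau_0+I_k\tau_k}\quad(k=1,\ldots,K).
\]

\subsection{Averages and increments}

From now on the design has balanced levels, which says that each $i_k$ is uniform under $\nu$. Hence $\ma=E_0\fac$ is the ordinary average of the $I_k$ entries of $\fac$, and $\delta\fac$ has entries $\fac_j-\ma$. We call $\mav=(\fac[0],\ma[1],\ldots,\ma[K])$ the averages and $\delta a=(\delta\fac[1],\ldots,\delta\fac[K])$ the increments; note that $\delta\fac[0]=0$. The tower property gives
\begin{equation}\label{eq:tower}
E_0E_k=E_0=E_kE_0,\qquad\text{and so}\qquad \delta E_k=E_k\delta .
\end{equation}

\section{Gibbs samplers as noisy backfitting}

A sweep of the \emph{Gibbs sampler} redraws each block $\fac$, $k=0,\ldots,K$, from its posterior distribution given the others. A sweep of the \emph{collapsed Gibbs sampler} does the same with the blocks $(\fac[0],\fac)$, $k=1,\ldots,K$. The blocks may be visited in any fixed order, and $a(t)$ denotes the state after $t$ sweeps. In an assignment $\leftarrow$, the right-hand side uses current values and fresh, independent noise.

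\begin{proposition}\label{prop:update}
Let $v_k=I_k/(N\tau_0)$. The update of $\fac$ is
\begin{equation}\label{eq:update}
\fac\leftarrow r_kE_k\Big(y-\sum_{l\neq k}\fac[l]\Big)+\xi,
\end{equation}
where $\xi$ has $I_k$ independent $N(0,r_kv_k)$ entries. The joint update of $(\fac[0],\fac)$ consists of
\begin{equation}\label{eq:intercept}
\fac[0]\leftarrow\tilde y-\sum_{l\neq0,k}\ma[l]+\eta,\qquad \eta\sim N\{0,(v_k+\tau_k^{-1})/I_k\},
\end{equation}
followed by \eqref{eq:update}.
\end{proposition}

\begin{proof}
Treat the blocks that are not being updated as known, and let $z$ be $y$ minus their sum. By \eqref{eq:model}, the $I_k$ level means $(E_kz)_j$ are sufficient for the remaining parameters, and are independent Gaussian observations with variance $v_k$.

In the first case their means are $\fac_j$, so the $\fac_j$ have independent posterior distributions $N\{r_k(E_kz)_j,r_kv_k\}$. In the second case their means are $\fac[0]+\fac_j$. With $\fac$ integrated out they form a sample from $N(\fac[0],v_k+\tau_k^{-1})$ whose average is $E_0z$, which gives \eqref{eq:intercept}. It remains to draw $\fac$ given $\fac[0]$, and this is \eqref{eq:update}.
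\end{proof}

A joint update never reads the old intercept. Deleting $\fac[0]$ from the state therefore gives the marginal form of the collapsed sampler, and the arguments below apply to that form too.

\section{Multigrid decomposition of the Gibbs samplers}

\begin{theorem}[Multigrid decomposition]\label{th:multigrid}
Run either sampler on a design with balanced levels. Then $\{\mav(t)\}$ and $\{\delta a(t)\}$ are Markov chains. They are independent whenever $\mav(0)$ and $\delta a(0)$ are, in particular for every fixed starting point.
\end{theorem}

\begin{proof}
Apply $E_0$ and $\delta$ to \eqref{eq:update}. By \eqref{eq:tower},
\begin{align}
\ma&\leftarrow r_k\Big(\tilde y-\sum_{l\neq k}\ma[l]\Big)+\bar\xi,\label{eq:averages}\\
\delta\fac&\leftarrow r_kE_k\Big(\delta y-\sum_{l\neq k}\delta\fac[l]\Big)+\delta\xi.\label{eq:increments}
\end{align}
The extra step \eqref{eq:intercept} involves only averages. So the averages obey a closed recursion driven by the variables $\bar\xi$ and $\eta$, and the increments obey a closed recursion driven by the variables $\delta\xi$. The noise is fresh at each step, so both processes are Markov chains. The mean $\bar\xi$ of a Gaussian sample is independent of its residuals $\delta\xi$, so the two driving sequences are independent, and hence so are the chains.
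\end{proof}

The condition at time $0$, left implicit in PRZ, is clearly necessary. It also holds for a chain started from the posterior. Indeed, up to a constant, minus twice the log posterior density is
\[
N\tau_0\,E_0\Big\{\Big(y-\sum_l\fac[l]\Big)^2\Big\}+\sum_{k=1}^KI_k\tau_k\,E_0\big\{(\fac)^2\big\},
\]
and the identity $E_0(f^2)=(E_0f)^2+E_0\{(\delta f)^2\}$ splits this into a function of $\mav$ plus a function of $\delta a$. The quadratic part of the display is positive definite, so the posterior is a non-degenerate Gaussian distribution.

\section{Complexity analysis}

\subsection{Rates of convergence and the noiseless sweep}

Write $\rho(\cdot)$ for the spectral radius. The \emph{rate of convergence} of a Markov chain with invariant distribution $\pi$ is the spectral radius of its transition operator on the mean-zero functions in $L^2(\pi)$. As in PRZ, the \emph{mixing time} is the reciprocal of one minus the rate. The following lemma is standard \citep{GS,RS}; see the Appendix for a proof.

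\begin{lemma}\label{lem:ar}
Let $x(t+1)=Bx(t)+\varepsilon(t+1)$, where the $\varepsilon(t)$ are independent and identically distributed Gaussian vectors. If this chain has a non-degenerate Gaussian invariant distribution, then its rate of convergence is $\rho(B)$.
\end{lemma}

Both samplers have this form, and $B$ is the linear map performed by one sweep when $y$, $\xi$ and $\eta$ are set to zero. By \eqref{eq:intercept}--\eqref{eq:increments}, $B$ is block diagonal in the coordinates $(\mav,\delta a)$. Call its two blocks $A$ and $D$. For either sampler, $D$ is the sweep
\begin{equation}\label{eq:D}
\delta\fac\leftarrow-r_k\sum_{l\neq k}E_k\,\delta\fac[l]\qquad(k=1,\ldots,K).
\end{equation}

\begin{proposition}\label{prop:rates}
In any order of updating, $A$ has eigenvalues $r_1,\ldots,r_K,0$ for the Gibbs sampler, and $A=0$ for the collapsed sampler. The two rates of convergence are therefore $\max\{r_1,\ldots,r_K,\rho(D)\}$ and $\rho(D)$.
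\end{proposition}

\begin{proof}
Set $y$ and the noise to zero. In the collapsed sampler, \eqref{eq:intercept} makes $\sum_{l\neq k}\ma[l]=0$, and then \eqref{eq:averages} sets $\ma=0$. One sweep thus clears all the factor averages, and its last joint update clears the intercept as well.

For the Gibbs sampler, rotating a product of square matrices does not change its eigenvalues, so after relabelling we may take the order to be $0,1,\ldots,K$. Start a sweep with $\ma=1$ for one $k\geq1$ and all other averages zero. The intercept becomes $-1$, which cancels $\ma$. Factors $1,\ldots,k-1$ therefore stay at zero, and factor $k$ becomes $r_k$. The old intercept is never read, so its column of $A$ is zero. With the intercept listed last, $A$ is thus lower triangular with diagonal $r_1,\ldots,r_K,0$.

The rates follow from Lemma \ref{lem:ar}.
\end{proof}

The triangular form and the rotation argument are those of PRZ; the cancellation replaces their induction.

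\subsection{Balanced cells designs}

Define
\[
T^*=\max_{1\leq k\leq K}\frac{1}{1-r_k}=1+\max_{1\leq k\leq K}\frac{N\tau_0}{I_k\tau_k}.
\]

\begin{theorem}\label{th:cells}
With balanced cells, and in any order of updating, the Gibbs sampler has mixing time $T^*$. The collapsed sampler has mixing time $1$, and its successive sweeps are independent draws from the posterior.
\end{theorem}

\begin{proof}
The coordinates $i_1,\ldots,i_K$ are independent under $\nu$, so $E_k\,\delta\fac[l]=0$ for $l\neq k$. Hence $D=0$, and Proposition \ref{prop:rates} gives both mixing times. For the collapsed sampler $B=0$, so the states $a(t)$, $t\geq1$, are independent and their common law is the invariant one.
\end{proof}

\subsection{Balanced levels designs}

The next result is contained in Proposition \ref{prop:rates}.

\begin{theorem}\label{th:lower}
With balanced levels, the Gibbs sampler has mixing time at least $T^*$.
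\end{theorem}

For $K=2$, PRZ introduce an auxiliary Gibbs sampler on the cells, which targets $\nu$ by drawing $i_1$ given $i_2$ and then $i_2$ given $i_1$. Let $\rho_{aux}\leq1$ be its rate of convergence. In our notation its transition operator is $E_2E_1$. The opposite order gives $E_1E_2$, which has the same eigenvalues.

\begin{theorem}\label{th:two}
With balanced levels and $K=2$, the Gibbs sampler has rate of convergence $\max(r_1,r_2)$, and the collapsed sampler has rate $r_1r_2\,\rho_{aux}$.
\end{theorem}

\begin{proof}
By symmetry, let factor $1$ be updated before factor $2$. Then \eqref{eq:D} reads
\[
D(f_1,f_2)=(-r_1E_1f_2,\ r_1r_2E_2E_1f_2).
\]
So $\rho(D)$ is $r_1r_2$ times the spectral radius of $E_2E_1$ on the mean-zero functions of $i_2$. Since $E_2E_1$ maps every mean-zero function into that subspace, this spectral radius is $\rho_{aux}$. Thus $\rho(D)=r_1r_2\,\rho_{aux}\leq r_1$, and Proposition \ref{prop:rates} gives both rates.
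\end{proof}

PRZ conjectured that the bound in Theorem \ref{th:lower} is an equality for every $K$. Formula \eqref{eq:D} shows where this can fail. When all the factors coincide, $D$ is cyclic coordinate descent for a matrix with constant diagonal and constant off-diagonal entries, which is the slow example of \citet{SY}. In the Appendix we transfer their example to obtain the following result, on which nothing above depends.

\begin{proposition}\label{prop:counter}
For every $K\geq5$ there is a design with balanced levels on which, with unit precisions, both samplers have mixing time greater than $T^*$.
\end{proposition}

\section{Discussion}

The proof isolates the role of balance. Identity \eqref{eq:tower} holds for every design. Balanced levels make the shrinkage in \eqref{eq:update} a scalar, so that it commutes with averaging, and make the entries of $\xi$ identically distributed. Every other feature of the design affects the rates only through $D$.

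We have not determined whether the bound of Theorem \ref{th:lower} is always attained for $K=3$ or $K=4$. For general $K$, Proposition \ref{prop:rates} shows that it is attained exactly when $\rho(D)\leq\max_{k\geq1}r_k$, and it would be useful to have simple conditions on the design that ensure this.

\section*{Appendix}

\subsection*{Proofs of auxiliary results}

\begin{proof}[Proof of Lemma \ref{lem:ar}]
We use two classical facts about the normalised Hermite polynomials $h_m$; see, e.g., \citet{L}. They form an orthonormal basis of $L^2\{N(0,1)\}$. If $(u,w)$ is a Gaussian pair with standard marginals and correlation $s$, then $\mathbb{E}\{h_m(u)h_n(w)\}$ equals $s^m$ for $m=n$ and $0$ otherwise.

An affine change of variables, which replaces $B$ by a similar matrix, makes the invariant distribution standard Gaussian. In stationarity $\mathrm{cov}\{x(t),x(0)\}=B^t$. Take a singular value decomposition $B^t=USV^\top$, and put $u=U^\top x(t)$ and $w=V^\top x(0)$. The pairs $(u_j,w_j)$ are independent, and their correlations are the singular values $s_j\in[0,1]$. For mean-zero $f$ and $g$, expand $f\{x(t)\}$ and $g\{x(0)\}$ in products of Hermite polynomials of $u$ and of $w$, with coefficients $f_\alpha$ and $g_\alpha$. The transition operator $P$ then satisfies
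\[
\langle P^tf,g\rangle=\sum_{\alpha\neq0}f_\alpha\,\overline{g_\alpha}\,\prod_js_j^{\alpha_j}.
\]
Hence the norm of $P^t$ on mean-zero functions is $\max_js_j=\|B^t\|$. Taking $t$-th roots and letting $t\to\infty$ shows that the two spectral radii agree.

Finally, if $B^\top c=\mu c$, then $x\mapsto c^\top x$ is an eigenfunction of $P$ with eigenvalue $\mu$. So the rate is attained by an eigenvalue, in agreement with the wording of the definition in PRZ.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Give each factor two levels. Place $m$ observations in each of the cells $(1,\ldots,1)$ and $(2,\ldots,2)$, and none elsewhere. For $k\geq1$ the operator $E_k$ is then the identity, and $r_k=r=m/(m+1)$. In the coordinates $x_k=\delta\fac_1$, the sweep \eqref{eq:D} replaces each of $x_1,\ldots,x_K$ in turn by $-r$ times the sum of the others. Let $q$ solve
\begin{equation}\label{eq:q}
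q^{K-1}+r(1+q+\dots+q^{K-2})=0,
\end{equation}
and start from $x_k=q^k$. Inductively, at step $k$ the other entries are $q^{k+1},\ldots,q^{k+K-1}$, so by \eqref{eq:q} the entry $x_k$ becomes $q^{k+K}$. Hence $\mu=q^K$ is an eigenvalue of $D$.

As $m\to\infty$ we have $r\to1$, and by continuity of roots we can choose $q\to\omega=\exp(2\pi\mathrm{i}/K)$. Multiplying \eqref{eq:q} by $1-q$ and rearranging gives
\[
\frac{1-\mu}{1-r}=\frac{q^{K-1}(q-1)}{r}\longrightarrow1-\omega^{-1}.
\]
The limit has real part $1-\cos(2\pi/K)$, which is less than $1$ for $K\geq5$. For large $m$, therefore, $\rho(D)\geq\mathrm{Re}\,\mu>r$, and Proposition \ref{prop:rates} completes the proof.
\end{proof}

\end{document}
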